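# A short proof of weak convergence, in corrected form, for conditional single index $U$-statistics of locally stationary functional time series

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bouzebda (2024) stated a Gaussian limit theorem for single index conditional $U$-processes of order $m$, indexed by a class of functions and by the point of estimation. That theorem cannot be proved as printed: we give a counterexample with $m=1$. We then give a short, self-contained proof of a corrected theorem. At finitely many points, and for every $m$, the estimator satisfies a functional central limit theorem at the rate $\sqrt{nh\phi(h)}$ if and only if the covariances of its linear part converge uniformly. For $m\ge2$, the printed normalization gives the zero limit, even uniformly in the point. Unbounded classes are allowed. The proof uses no decoupling inequality and no chaining of degenerate $U$-processes.

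**Keywords:** conditional $U$-statistics; $U$-processes; absolute regularity; kernel regression; local stationarity

**Mathematics Subject Classification:** 60F17, 62G08, 62G20

## 1. Introduction and motivations

Since Hoeffding [10], limit theorems for $U$-statistics have been obtained by isolating a linear term. Yoshihara [23] carried this out under absolute regularity, and Giraudo [9] gives nearly optimal conditions for one kernel and stationary data. Classes of kernels were studied by Nolan and Pollard [16] and Sherman [18], and for stationary mixing sequences by Arcones and Yu [1]. Stute [21] introduced conditional $U$-statistics, which reduce to the Nadaraya–Watson estimator when $m=1$.

For functional covariates and $m=1$, pointwise asymptotic normality is due to Masry [14]. Kurisu [12] extended it to series that are locally stationary, a notion going back to Dahlhaus [4]. Soukarieh and Bouzebda [19] considered conditional $U$-processes in that setting, and Bouzebda [3] added the single index structure of [8].

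The main results of [3], Theorems 4.1 and 4.2, assert weak convergence of the estimator as a process in both the function $\varphi$ and the point $(\mathbf u,\mathbf x,\boldsymbol\theta)$. The argument, the only one we know, follows [1, 19]. It treats both the degenerate part and the truncation remainder by six-term block decompositions, written out for $m=2$. It also uses decoupling, entropy integrals for chaoses and the square root trick.

Our objective is a simpler proof, but the statement must first be corrected.

- For $m=1$ and a varying point, it is false (Proposition 4.3).
- For fixed points and every $m$, it holds at the rate $\sqrt{nh\phi(h)}$ exactly when the covariances converge uniformly (Theorem 4.1). For $m=1$ this is the rate of [3].
- For $m\ge2$, the normalization of [3] is too small by a factor $h^{(m-1)/2}$. The asserted convergence holds, with limit zero (Theorem 4.2).

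Section 2.4 lists the conventions and the implicit hypotheses of [3] under which the positive statements are proved.

The simplification comes from one observation. The bandwidth condition of [3] leaves a power of $n$ to spare when blocks have length $n^{1/\gamma}$, where $\gamma$ is the mixing exponent. Logarithmic losses are therefore harmless, and every degenerate term is bounded by a count and one union bound.

The ingredients have precedents. We block as in [1], compare joint and product laws as in [23], and combine two covariance bounds as in [14]. Symmetrization without decoupling comes from [16, 18]; see [15] for recent developments. Lemma 6.4 is an inequality of the kind used in [7], proved here by the offset symmetrization of [11, 13]. Gaussian approximation along subsequences is developed in [17]. The obstruction behind the counterexample is known for density estimators [20].

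Section 2 gives the framework, Sections 3 and 4 the results, and Section 5 their limitations. Proofs are in Section 6, and the classical facts they use are stated in the Appendix.

## 2. Background and preliminaries

### 2.1. Notation and model

Throughout, $n$ is large. The constants $C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$ or on the indices of the processes. We write $Qf=\int f\,dQ$, and $I_n^m$ for the set of $m$-tuples of distinct integers in $\{1,\dots,n\}$.

We observe $(X_{i,n},Y_{i,n})\in\mathcal H\times\mathcal Y$, where $\mathcal H$ is a Hilbert space. Let $Z_i=(i/n,X_{i,n},Y_{i,n})$ have law $P_i$, and let $\beta(k)$ be the coefficients of absolute regularity of this array. Put $d_\theta(x,x')=|\langle\theta,x-x'\rangle|$ for $\theta\in\Theta\subset\mathcal H$. For $\varphi$ in a class $\mathcal F$ of functions on $\mathcal Y^m$, the regression function $r$ satisfies
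$$\mathbb E\big[\varphi(Y_{\mathbf i,n})\mid\langle\theta_k,X_{i_k,n}\rangle,\ k\le m\big]=r(\varphi,\mathbf i/n,X_{\mathbf i,n},\boldsymbol\theta),\qquad\mathbf i\in I_n^m.\tag{2.1}$$

### 2.2. Kernel estimation

Let $h=h_n\to0$, let $\phi(\cdot)$ be the small-ball function of Assumption 1 below, and put
$$\phi=\phi(h),\qquad N=nh\phi.$$
Fix a set $\mathcal A\subset[0,1]\times\mathcal H\times\Theta$ of *sites*. The site $a=(u,x,\theta)$ has the weight
$$w_a(v,x',y)=K_1\Big(\frac{u-v}h\Big)K_2\Big(\frac{d_\theta(x,x')}h\Big),$$
which vanishes outside $D_a=\{|v-u|\le C_1h,\ d_\theta(x,x')\le h\}$. Its *window* is $\{i:|i/n-u|\le C_1h\}$.

For $\mathbf a=(\mathbf u,\mathbf x,\boldsymbol\theta)\in\mathcal A^m$, let $W_{\mathbf a}=w_{a_1}\otimes\dots\otimes w_{a_m}$, and call $D_{\mathbf a}=\prod_kD_{a_k}$ a *box*. With $0/0=0$, define
$$U_n(H)=N^{-m}\sum_{\mathbf i\in I_n^m}H(Z_{\mathbf i}),\qquad\tilde r_n(\varphi,\mathbf a)=\frac{U_n(W_{\mathbf a}\varphi)}{U_n(W_{\mathbf a})},\qquad r_n(\varphi,\mathbf a)=\frac{\mathbb EU_n(W_{\mathbf a}\varphi)}{\mathbb EU_n(W_{\mathbf a})}.$$
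Then $\tilde r_n$ is the estimator of [3], and $r_n-r$ is the bias term $B_n$ there. The index set is $\mathcal T=\mathcal F\times\mathcal A^m$.

### 2.3. Assumptions

A class with envelope $F$ is of *VC type* if, for every finite measure $Q$ with $0<QF^2<\infty$ and every $\delta\in(0,1]$, it has a $\delta\|F\|_{L^2(Q)}$-net in $L^2(Q)$ of at most $(2/\delta)^C$ points. As in [3], classes are pointwise measurable, so suprema reduce to countable ones.

**Assumption 1.** [Distribution] The following hold uniformly in $v\in[0,1]$ and in the sites.

i) There are stationary sequences $X^{(v)}$ with $d_\theta(X_{i,n},X_i^{(v)})\le(|i/n-v|+1/n)\Upsilon^{(v)}_{i,n}$ and $\mathbb E(\Upsilon^{(v)}_{i,n})^\rho\le C$, where $\rho>0$ and $(nh)^\rho\phi\to\infty$.

ii) For small $t$, $\mathbb P(d_\theta(x,X_1^{(v)})\le t)\asymp\phi(t)$ and $0<\phi(2t)\lesssim\phi(t)$. Also $\phi(0+)=0$.

iii) For $i\ne j$, $\mathbb P(Z_i\in D_a,\ Z_j\in D_a)\lesssim\phi^2$.

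**Assumption 2.** [Kernels] $K_1$ is a symmetric Lipschitz probability density supported in $[-C_1,C_1]$. $K_2$ is nonnegative, bounded, supported in $[0,1]$, and bounded away from zero on $[0,1/2]$.

**Assumption 3.** [Smoothness] For some $\alpha>0$,
$$|r(\varphi,\mathbf u,\mathbf x,\boldsymbol\theta)-r(\varphi,\mathbf u',\mathbf x',\boldsymbol\theta)|\lesssim\sum_k\big(|u_k-u_k'|+d_{\theta_k}(x_k,x_k')\big)^\alpha.$$

**Assumption 4.** [Classes of functions] The class $\{w_a:a\in\mathcal A\}$ is of VC type with a constant envelope. The class $\mathcal F$ is of VC type with an envelope $F\ge1$, and $\mathbb E[F^\zeta(Y_{\mathbf i,n})\mid X_{\mathbf i,n}]\le C$ for some $\zeta>2$ and all $\mathbf i\in I_n^m$.

**Assumption 5.** [Mixing] We have $\beta(k)\lesssim k^{-\gamma}$ with $\gamma>2$, $N\to\infty$ and $n\phi^{m-1}\ge1$. For some $\eta>0$,
$$N^{(\gamma+1-m)/2}\ge n^{1+\gamma/\zeta+\eta}.\tag{2.2}$$

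These assumptions are in force from now on.

### 2.4. Comments on the assumptions

Assumption 4 iii) of [3] says that $N^{(\gamma+1-m)/2}h^mn^{-1-(\gamma+1)/\zeta}$ dominates a power of $\log n$. It therefore gives (2.2) for every $\eta<1/\zeta$. The rest of our Assumption 5 comes from its parts ii) and iv).

The doubling of $\phi(\cdot)$ follows from [3, (2.11)]. Indeed, $\phi(\cdot)$ is comparable to an increasing function, so splitting the integral there gives $\phi((1-c)t)\gtrsim\phi(t)$ for some $c>0$. Our two entropy conditions follow from the one on the product class in [3] by freezing variables. We do not need symmetry of $\varphi$, nor the error model (2.2), condition (2.13) or Assumption 5 of [3].

Three of our hypotheses are absent from the statements in [3], although its proofs use them.

1. We take $K_1\ge0$. Step 4 in the proof of [3, Theorem 3.3] uses this to bound the denominator term by term.
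2. We require $(nh)^\rho\phi\to\infty$, which is automatic if $\rho\ge1$. The proof of [3, Lemma 8.1] uses $\rho=3$.
3. The small-ball constants are uniform over $\mathcal A$, which is automatic if $\mathcal A$ is finite. The same Step 4 needs such uniformity, and the estimator is $0/0$ when $x$ is far from the data.

We also fix some readings. The small-ball conditions have the one-coordinate form of [12, 14], whereas [3] prints them for $m$-tuples. The mixing rate refers to $(X_{i,n},Y_{i,n})$, the conditional moment bound holds almost surely, and the Hölder constant is uniform in $\varphi$. Finally, [3, (4.2)] defines the covariance through moments of a ratio that may be undefined with positive probability. We read it as the limiting covariance of the linear part, which is what the proof in [3] computes.

## 3. Uniform convergence rates for kernel estimators

### 3.1. Hoeffding's decomposition

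Let $\mu=N^{-1}\sum_i\delta_{Z_i}$ and $\nu=N^{-1}\sum_iP_i$. For $S\subset\{1,\dots,m\}$, let $H_S$ be the integral of $H$ against $\nu$ in each coordinate outside $S$. Expanding $\mu=\nu+(\mu-\nu)$ gives
$$\mu^mH=\nu^mH+N^{-1/2}L_n(H)+\sum_{|S|\ge2}(\mu-\nu)^{|S|}H_S,\tag{3.1}$$
where
$$L_n(H)=\sqrt N(\mu-\nu)H^{(1)},\qquad H^{(1)}=\sum_kH_{\{k\}}.$$

Put $\kappa=\eta/(4\gamma)$ and $\tau=n^{1/\zeta+\kappa}$. By Lemma 6.1, $|r_n|$ is bounded by a constant $C_0$. Define
$$\mathcal G=\{1\}\cup\{(\varphi-c)\mathbb 1_{F\le\tau}:\varphi\in\mathcal F,\ |c|\le C_0\},\qquad\mathcal K=\{W_{\mathbf a}g:\mathbf a\in\mathcal A^m,\ g\in\mathcal G\}.$$
Let $\Gamma=2$ if $\mathcal A$ is finite, and $\Gamma=n/N$ otherwise.

**Proposition 3.1.** *We have*

(i) $\displaystyle\sup_{H\in\mathcal K}\big|\sqrt N\{U_n(H)-\mathbb EU_n(H)\}-L_n(H)\big|=O_{\mathbb P}(n^{-2\kappa}\log n)$;

(ii) $\displaystyle\sup_{H\in\mathcal K}|L_n(H)|=O_{\mathbb P}(\sqrt{\log\Gamma})$.

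### 3.2. Uniform convergence rate

For $t=(\varphi,\mathbf a)\in\mathcal T$, set
$$H_t=W_{\mathbf a}\,(\varphi-r_n(t))\,\mathbb 1_{F\le\tau},\qquad\mathbb L_n(t)=L_n(H_t)/\nu^mW_{\mathbf a}.$$
For infinitely many sites we use the condition
$$\max_{\mathbf i\in I_n^m}F(Y_{\mathbf i,n})=O_{\mathbb P}(n^{1/\zeta}).\tag{3.2}$$
By Markov's inequality, it holds if the $F(Y_{\mathbf i,n})$ have bounded moments of order $m\zeta$. In particular, it holds if $m=1$ or if $F$ is bounded. It also holds in the model of [3]; see Remark 4.4.

**Theorem 3.2.** *We have $\sup_{\mathcal T}|r_n-r|\lesssim h^\alpha$. If $\mathcal A$ is finite or (3.2) holds, then*
$$\sup_{\mathcal T}\big|\sqrt N(\tilde r_n-r_n)-\mathbb L_n\big|=o_{\mathbb P}(1),\qquad\sup_{\mathcal T}|\tilde r_n-r_n|=O_{\mathbb P}\Big(\sqrt{\frac{\log\Gamma}{nh\phi}}\Big).$$

This implies the rate in [3, Theorem 3.3], and improves it when $m\ge2$.

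## 4. Weak convergence for kernel estimators

Let $\Sigma_n$ be the covariance function of $\mathbb L_n$.

**Theorem 4.1.** *Let $m\ge1$ and let $\mathcal A$ be finite. Then $\sqrt{nh\phi}\,(\tilde r_n-r_n)$ converges in law in $\ell^\infty(\mathcal T)$ to a tight limit if and only if $\Sigma_n$ converges uniformly on $\mathcal T^2$. The limit is then a centered Gaussian process with covariance $\lim\Sigma_n$. Its paths are bounded and uniformly continuous for its $L^2$ semimetric. If $nh^{1+2\alpha}\phi\to0$, then $r_n$ may be replaced by $r$.*

The process considered in [3] is
$$\mathbb B_n=\sqrt{nh^m\phi_{\mathbf x,\boldsymbol\theta}^{1/m}(h)}\;(\tilde r_n-r_n),$$
where $\phi_{\mathbf x,\boldsymbol\theta}(h)\asymp\phi^m$ is the product of the $m$ small-ball probabilities.

**Theorem 4.2.**

(i) *Let $m\ge2$. Suppose that $\mathcal A$ is finite, or that (3.2) holds and $\phi\gtrsim h$. Then $\mathbb B_n$ converges in law in $\ell^\infty(\mathcal T)$ to the zero process.*

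(ii) *Let $m=1$, let $\mathcal A$ be one site, and choose $\phi(\cdot)=\phi_{x,\theta}(\cdot)$. If $\Sigma_n$ converges uniformly, then $\mathbb B_n$ converges in law to the Gaussian process of Theorem 4.1.*

*In both cases $r_n$ may be replaced by $r$ if $nh^{m+2(2m\wedge\alpha)}\phi\to0$.*

**Proposition 4.3.**

(i) *There is a model with $m=1$ and $r_n=r$ that satisfies the hypotheses of [3, Theorems 4.1 and 4.2], and in which $\sup_{u\in[1/4,3/4]}|\mathbb B_n|\to\infty$ in probability for fixed $\varphi,x,\theta$. Both theorems therefore fail on their stated index set.*

(ii) *For every $m$, the limit in Theorem 4.1 can be nonzero.*

**Remark 4.4.** The error model of [3] is $\varphi(Y_{\mathbf i,n})=r+\sigma\varepsilon_{\mathbf i}$, with errors that are i.i.d. over $I_n^m$ and independent of the covariates. In that framework the side conditions of Theorem 4.2 add nothing.

Let $m\ge2$. Since $\varphi$ is symmetric in [3], permuting $\mathbf i$ shows that $\varphi(Y_{\mathbf i,n})$ is independent of itself given $X_{\mathbf i,n}$. Hence $|\varphi(Y_{\mathbf i,n})|\le\mathbb E[F(Y_{\mathbf i,n})\mid X_{\mathbf i,n}]\le C$. Thus (3.2) holds for the envelope $1\vee\sup_{\mathcal F}|\varphi|$, which is admissible for the VC-subgraph classes of [3].

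Moreover, every law on $\mathbb R^m$ has a point whose $t$-neighborhoods have mass $\gtrsim t^m$: choose nested dyadic cubes of largest mass. Since [3, (2.10)] is imposed at every $\mathbf x$, it follows that $\phi\gtrsim h$.

Let $m=1$. The difference between $H_t$ and $w_a(\varphi-r(\varphi,\cdot))$ has $L^p(\nu)$-norm $O(h^\alpha+\tau^{1-\zeta/p})$, with $p<\zeta$ as in Section 6. Lemma 6.3 and the continuity of $\sigma$ assumed in [3] give, uniformly on $\mathcal F^2$,
$$\Sigma_n=\sigma^2(u,x)\,\mathbb E\varepsilon_1^2\;\frac{\nu w_a^2}{(\nu w_a)^2}+o(1).$$
Uniform convergence then amounts to the existence of one numerical limit, which [3, (4.2)] presupposes.

## 5. Concluding remarks

The effective sample size is $nh\phi(h)$ for every order $m$, because each summand of the linear term involves one localized observation.

We have not proved the printed statement of [3], since Proposition 4.3 refutes it. Our positive results concern convergence in law under the hypotheses of Section 2. They do not cover signed time kernels, sets of sites without uniform small-ball bounds, or convergence of the moments of the ratio $\tilde r_n$.

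## 6. Mathematical developments

We use Lemmas 6.1–6.4, which are proved at the end of this section and do not depend on the main results.

**Parameters.** Put $q=\lceil n^{1/\gamma}\rceil$, $R=\lceil n^\kappa\rceil$ and $1/p=1/2-1/\gamma-\kappa$. Taking the $\gamma$-th root of (2.2) gives
$$q\tau n^{2\kappa}\le n^{1/\gamma+1/\zeta+4\kappa}\le N^{1/2-(m-1)/(2\gamma)}.$$
Since $1\le N\le n$, it follows that
$$2<p<\zeta,\qquad\gamma\Big(\frac12-\frac1p\Big)>1,\qquad q\tau\le n^{-2\kappa}\sqrt N,\qquad\tau^pq\le N\ \text{ if }m\ge2.\tag{6.1}$$
For the last inequality, use $q\ge N^{1/\gamma}$ to get $\tau q^{1/p}\le q\tau\,q^{-1/2}\le n^{-2\kappa}N^{1/2-1/\gamma}\le N^{1/p}$. We also have
$$\beta(q)\lesssim1/n,\qquad\sum_{k\ge q}\beta(k)\lesssim q/n.\tag{6.2}$$

**Blocks.** Call a family of intervals $J_b\subset\{1,\dots,n\}$ *spaced* if their lengths are at most $Rq$ and their mutual distances are at least $q$. Let $\mathbb P^\circ$ be the law under which the blocks $(Z_i)_{i\in J_b}$ keep their distributions but are independent. By Lemma A.1 and (6.2), it is within $O(1/q)$ of the true law of these blocks in total variation. Statements about them in probability or in law may thus be proved under $\mathbb P^\circ$.

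For a given family, write
$$\xi_b(H)=N^{-1/2}\sum_{i\in J_b}\{H^{(1)}(Z_i)-P_iH^{(1)}\},\qquad s(H)^2=\sum_b\mathbb E\,\xi_b(H)^2.$$
If the family is spaced, then on $\mathcal K$ we have $s\lesssim1$ by Lemmas 6.1 and 6.3, and $|\xi_b|\lesssim Rq\tau/\sqrt N\lesssim n^{-\kappa}$.

Let $E\subset\mathcal K\cup(\mathcal K-\mathcal K)$. Apply Lemma 6.4, taking as net either $E$ itself or the net given by Lemma 6.2(ii). For each fixed $k$ this gives
$$\Big\|\sup_{H\in E}\Big|\sum_b\xi_b(H)\Big|\Big\|_{L^k(\mathbb P^\circ)}\lesssim\sup_Es\cdot\sqrt{\log(n\wedge2|E|)}+n^{-\kappa}\log n.\tag{6.3}$$

For $H=w_a^{\otimes m}$ we have $H^{(1)}=m(\nu w_a)^{m-1}w_a$, and $\nu w_a\asymp1$. Since $\log n=o(N)$, (6.3) shows that
$$\mathfrak m:=\sup_a\frac1N\sum_b\sum_{i\in J_b}w_a(Z_i)\quad\text{satisfies}\quad\mathbb E^\circ\mathfrak m^k\lesssim1.\tag{6.4}$$
Two spaced families cover $\{1,\dots,n\}$, so $\sup_a\mu w_a=O_{\mathbb P}(1)$.

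**Proof of Proposition 3.1(i).** For $m=1$ the difference is zero, so let $m\ge2$. By (6.1), it suffices to bound each error in (3.1) uniformly by $O_{\mathbb P}(\tau q\log n/N)$.

Lemma 6.1(ii) gives $|\mathbb EU_n(H)-\nu^mH|\lesssim\tau q/N$. Summing over tuples with a repeated index gives
$$|U_n(H)-\mu^mH|\lesssim\frac\tau N\big(\sup_a\mu w_a\big)^{m-1}.$$
It remains to treat a term with $|S|=j\ge2$, say $S=\{1,\dots,j\}$. With $\Delta_i=(\delta_{Z_i}-P_i)/N$, this term is
$$\sum_{i_1,\dots,i_j}(\Delta_{i_1}\otimes\dots\otimes\Delta_{i_j})H_S,\qquad\text{where}\quad|H_S|\lesssim\tau\,w_{a_1}\otimes\dots\otimes w_{a_j}.$$

*Near tuples.* Consider the tuples with two entries at distance at most $mq$. One entry has $O(q)$ possible values given the others, and $|\Delta_i|w_a\lesssim1/N$. Each other entry contributes a factor $\sum_i|\Delta_i|w_a\le\mu w_a+\nu w_a$. The total is $O_{\mathbb P}(\tau q/N)$, uniformly on $\mathcal K$.

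*Far tuples.* Give $i$ the color $\lceil i/q\rceil\bmod(m+1)$. Every tuple misses a color. Sort the remaining tuples into $m+1$ groups by their least missing color, and let $V(H)$ be the sum over one group. Deleting that color leaves a spaced family with lengths at most $mq$. The entries of each tuple in the group lie in different intervals of this family.

Work under $\mathbb P^\circ$ and take an independent copy $(Z_i')$. Define $V'(H)$ by replacing each $\Delta_i$ with $(\delta_{Z_i}-\delta_{Z_i'})/N$. Since $Z'_{i_1},\dots,Z'_{i_j}$ are independent, $V=\mathbb E^\circ[V'\mid Z]$. Exchanging a block with its copy preserves the joint law and changes the sign of the corresponding factors. Hence, with independent uniform signs $\epsilon_b$,
$$\mathbb E^\circ\sup_{\mathcal K}|V|\le\mathbb E^\circ\sup_{H\in\mathcal K}\Big|\sum_{b_1,\dots,b_j\text{ distinct}}\epsilon_{b_1}\cdots\epsilon_{b_j}\,c_{\mathbf b}(H)\Big|,$$
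where $c_{\mathbf b}(H)$ is the part of $V'(H)$ indexed by $J_{b_1}\times\dots\times J_{b_j}$. Each interval has $O(q)$ points, so
$$\sum_{\mathbf b}c_{\mathbf b}(H)^2\lesssim\tau^2\prod_{k\le j}\sum_b\Big(\frac1N\sum_{i\in J_b}\{w_{a_k}(Z_i)+w_{a_k}(Z_i')\}\Big)^2\lesssim\tau^2\Big(\frac{q(\mathfrak m+\mathfrak m')}N\Big)^j,$$
where $\mathfrak m'$ is computed from the copy.

Given both samples, Lemma 6.2(ii) reduces the supremum to a maximum over $n^C$ functions, with error $1/n$. Apply Lemma A.3 with exponent $\log n$. In that norm, taking the maximum costs only a factor $(n^C)^{1/\log n}=e^C$. By (6.4),
$$\mathbb E^\circ\sup_{\mathcal K}|V|\lesssim\tau\Big(\frac{q\log n}N\Big)^{j/2}+\frac1n\lesssim\frac{\tau q\log n}N.\qquad\square$$

**Proof of Proposition 3.1(ii).** Cut $\{1,\dots,n\}$ into alternating long and short intervals, of lengths $Rq$ and $q$; the last may be incomplete. Both families are spaced.

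Since $Rq\lesssim nh$, the short intervals meet each window in $O(nh/R)$ points. For them Lemma 6.3 gives $s\lesssim R^{1/p-1/2}$. By (6.3), their contribution to $L_n$ is uniformly $o_{\mathbb P}(1)$.

From now on $\xi_b$, $s$ and $\mathbb P^\circ$ refer to the long intervals, and $L_n^\circ=\sum_b\xi_b$. Fix $\delta\in(0,1]$. By Lemmas 6.2(i) and 6.3, there are maps $\pi_k:\mathcal K\to\mathcal K$ with $s(H-\pi_kH)\le2^{-k}\delta$, each taking at most $(2^k\Gamma/\delta)^C$ values. With $l=\lceil\log n\rceil$, write
$$H-\pi_0H=\sum_{k<l}(\pi_{k+1}H-\pi_kH)+(H-\pi_lH).$$
Apply (6.3) to each term, and to the differences $\pi_0H-\pi_0H'$ with $s(H-H')\le\delta$. Summing gives
$$\mathbb E^\circ\sup_{s(H-H')\le\delta}|L_n^\circ(H-H')|\lesssim\delta\sqrt{\log(\Gamma/\delta)}+2^{-l}\sqrt{\log n}+n^{-\kappa}\log^2n.\tag{6.5}$$
The last two terms tend to zero. To conclude, take $\delta=1$ and apply (6.3) once more to the range of $\pi_0$. $\square$

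**Proof of Theorem 3.2.** The weight $W_{\mathbf a}(Z_{\mathbf i})$ is nonnegative and is a function of the projections in (2.1). So $r_n(t)$ is an average of values of $r$ over $D_{\mathbf a}$, and Assumption 3 gives the bias bound.

Let $H_t'=W_{\mathbf a}(\varphi-r_n(t))\mathbb 1_{F>\tau}$. By the definition of $r_n$,
$$U_n(W_{\mathbf a})\,(\tilde r_n-r_n)(t)=(U_n-\mathbb EU_n)(H_t)+(U_n-\mathbb EU_n)(H_t').$$
We have $|H_t'|\lesssim\tau^{1-\zeta}\mathbb 1_{D_{\mathbf a}}F^\zeta$ and $\tau^{1-\zeta}=o(n^{-1/2})$. By Lemma 6.1(iii), $\sup_t|\mathbb EU_n(H_t')|=o(N^{-1/2})$.

If $\mathcal A$ is finite, Markov's inequality likewise gives $\sup_t|U_n(H_t')|=o_{\mathbb P}(N^{-1/2})$. Under (3.2), all the $U_n(H_t')$ vanish with probability tending to one.

Finally, Proposition 3.1 and Lemma 6.1 give, uniformly in $\mathbf a$,
$$U_n(W_{\mathbf a})=\nu^mW_{\mathbf a}+O_{\mathbb P}\big(\sqrt{\log n/N}\big),\qquad\nu^mW_{\mathbf a}\asymp1.$$
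Apply Proposition 3.1 to $H_t$ and divide, noting that $\log n=o(\sqrt N)$. $\square$

**Proof of Theorem 4.1.** By Theorem 3.2 and the removal of the short intervals, it suffices to study $\mathbb L_n^\circ(t)=L_n^\circ(H_t)/\nu^mW_{\mathbf a}$ under $\mathbb P^\circ$.

Its covariance is bounded and equals $\Sigma_n+o(1)$ uniformly. Indeed, the sum over all short intervals has variance $O(R^{2/p-1})$, by Lemma 6.3 applied to their union. By Lemma A.1 and (6.2), the covariances between distinct long intervals total at most
$$Cn\,\frac{\tau^2}N\sum_{k\ge q}\beta(k)\lesssim\frac{\tau^2q}N\to0.$$

The summands of $\mathbb L_n^\circ$ are independent, centered and $O(n^{-\kappa})$. Lindeberg's theorem therefore gives:

($*$) For any sequences $t_{n,1},\dots,t_{n,k}$ in $\mathcal T$, the vector $(\mathbb L_n^\circ(t_{n,j}))_{j\le k}$ converges to the corresponding centered Gaussian law along every subsequence on which its covariance matrix converges.

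*Sufficiency.* Let $\Sigma_n\to\Sigma$ uniformly, and let $\varrho$ be the standard deviation semimetric of $\Sigma$. Convergence of the finite-dimensional laws follows from ($*$).

Fix $\delta\in(0,1]$. For each $\mathbf a$, choose a $\delta$-net for $s$ in $\{H_{(\varphi,\mathbf a)}:\varphi\in\mathcal F\}$. This gives a map $\pi:\mathcal T\to\mathcal T$, depending on $n$, with at most $(2/\delta)^C$ values. By uniform convergence, $\varrho(t,\pi t)\lesssim\delta$ for large $n$. In particular, $(\mathcal T,\varrho)$ is totally bounded.

Inequality (6.5) controls $\mathbb L_n^\circ(t)-\mathbb L_n^\circ(\pi t)$. If $\varrho(t,t')\le\delta$, then $\mathbb L_n^\circ(\pi t)-\mathbb L_n^\circ(\pi t')$ has variance $O(\delta^2)$, and Lemma 6.4 controls these finitely many differences. Hence
$$\limsup_n\ \mathbb E^\circ\sup_{\varrho(t,t')\le\delta}|\mathbb L_n^\circ(t)-\mathbb L_n^\circ(t')|\lesssim\delta\sqrt{\log(2/\delta)},$$
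and Lemma A.4 applies.

*Necessity.* Let $\mathbb L_n^\circ$ converge to a tight limit $\mathbb G$. By ($*$), $\mathbb G$ is centered Gaussian with a bounded covariance $\Sigma$.

Take any sequences $t_n,t_n'$. Evaluation maps are $1$-Lipschitz. By Lemma A.4, the bounded Lipschitz distance between the laws of $(\mathbb L_n^\circ(t_n),\mathbb L_n^\circ(t_n'))$ and $(\mathbb G(t_n),\mathbb G(t_n'))$ tends to zero. Along any subsequence on which both covariance matrices converge, ($*$) forces their limits to agree. Thus $(\Sigma_n-\Sigma)(t_n,t_n')\to0$, which is uniform convergence.

The last assertion follows from the bias bound. $\square$

**Proof of Theorem 4.2.** By Theorem 3.2,
$$\sup_{\mathcal T}|\mathbb B_n|=O_{\mathbb P}\big(\sqrt{h^{m-1}\log\Gamma}\big).$$
In case (i) we have $\log\Gamma\lesssim\log(1/h)$, so this tends to zero. Case (ii) is Theorem 4.1. Replacing $r_n$ by $r$ changes $\mathbb B_n$ by $O(\sqrt{nh^{m+2\alpha}\phi})=o(1)$. $\square$

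**Proof of Proposition 4.3.** Take $\mathcal H=\mathbb R^2$, $\Theta=\{(1,0)\}$, $X_{i,n}=(V_i,V_i')$ and $Y_{i,n}=Y_i$, using three independent sequences:

- the $V_i$ are i.i.d. with density $e^{-|v|}/2$;
- $(V_i')$ is a stationary Gaussian AR(1) sequence with coefficient $1/2$;
- the $Y_i$ are i.i.d. uniform on $\mathcal Y=\{-1,1\}$.

Let $K_1(v)=(1-|v|)_+$, $K_2(v)=(1-v)\mathbb 1_{[0,1]}(v)$, $h=n^{-3/(10m)}$ and $\mathcal F=\{y_1+\dots+y_m\}$. Then $r=r_n=0$, and we may take $\phi(t)=t$. Also $0<\beta(k)\lesssim e^{-ck}$.

At $a=(u,0,\theta)$ with $0<u<1$, we have $\phi_{0,\theta}(h)/h\to1$, $\nu w_a\to1/2$ and $\nu w_a^2\to2/9$. By the law of large numbers and Lindeberg's theorem,
$$S_n(u):=\sqrt N\,\frac{\sum_iw_a(Z_i)Y_i}{\sum_iw_a(Z_i)}\ \xrightarrow{d}\ \mathcal N(0,8/9).$$
Distinct times $u_1,\dots,u_k$ have disjoint windows for large $n$, and the $S_n(u_j)$ are then independent.

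(i) Let $m=1$. The hypotheses of [3] hold, in its notation, with
$$X^{(u)}=X,\quad f_1(x)=e^{-|x_1|},\quad\psi(h)=h^2,\quad\sigma=1,\quad\varepsilon_i=Y_i,\quad(\gamma,\zeta,\nu,\delta)=(10,22,4,1).$$
The denominator in its Assumption 4 iii) equals $n^{1/5}$, while $nh^3\to\infty$ and $nh^4\to0$. The kernel $K_2$ is the one prescribed in [3, Section 4]. The weights are piecewise polynomial with boundedly many pieces, so the classes are VC-subgraph.

Its Assumption 5 holds as printed, with limit $\infty$, for slowly growing $v_n$. It holds with the limit $0$ of [12] for $v_n=\lceil\log^2n\rceil$. The sequence $V'$ is included only to cover both readings.

For every $c>0$ and every $k$,
$$\limsup_n\mathbb P\Big(\sup_{u\in[1/4,3/4]}|\mathbb B_n|\le c\Big)\le\mathbb P\big(|\mathcal N(0,8/9)|\le c\big)^k.$$
Letting $k\to\infty$ shows that the supremum diverges. Convergence in law in $\ell^\infty$ would make it bounded in probability.

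(ii) Take $m$ sites with $x=0$ and distinct times in $(0,1)$. Assumptions 1–5 hold for large $\gamma$ and $\zeta$. With probability tending to one, $\sqrt N\,\tilde r_n=\sum_{k\le m}S_n(u_k)$, which converges in law to $\mathcal N(0,8m/9)$. $\square$

### Technical lemmas

Put $G=1+F\mathbb 1_{F\le\tau}$.

**Lemma 6.1.** *Uniformly in the sites:*

(i) $P_i(D_a)\lesssim\phi$, $\ \nu(D_a)\lesssim1$ *and* $\nu w_a\asymp1$.

(ii) *If $|H|\le\mathbb 1_{D_{\mathbf a}}$, then* $|\mathbb EU_n(H)-\nu^mH|\lesssim q/N$.

(iii) *The quantities $\mathbb EU_n(\mathbb 1_{D_{\mathbf a}}F^\zeta)$, $|r_n|$ and $\nu^m(\mathbb 1_{D_{\mathbf a}}G^p)$ are bounded, and* $\nu^mG^p\lesssim(n/N)^m$.

*Proof.* (i) By Markov's inequality,
$$\mathbb P\big(d_\theta(X_{i,n},X_i^{(i/n)})>h/4\big)\lesssim(nh)^{-\rho}=o(\phi).$$
By doubling, $\mathbb P(d_\theta(x,X_{i,n})\le t)\asymp\phi$ for both $t=h$ and $t=h/2$. Each window has $O(nh)$ points, and comparison with an integral gives $\sum_iK_1((u-i/n)/h)\asymp nh$ uniformly in $u\in[0,1]$. The claims follow.

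(ii) We compare the law of $Z_{\mathbf i}$ with $\bigotimes_kP_{i_k}$ for $\mathbf i$ in the product of the windows. Choose a maximal set of entries of $\mathbf i$ at mutual distances at least $q$, and let $c$ be its size.

For each $c<m$ there are $O((nh)^cq^{m-c})$ tuples. Both laws give the box probability $O(\phi^c+\beta(q))$, by Lemma A.1. This is $O(\phi^c)$, since $1/n\le\phi^{m-1}$. These tuples, which include all those with a repeated index, contribute $O(N^cq^{m-c})=O(N^{m-1}q)$.

For $c=m$, there are $O((nh)^{m-1})$ tuples with a given smallest gap $k\ge q$. For each of them the two laws differ by $O(\beta(k))$. By (6.2), these tuples contribute $O((nh)^{m-1}q/n)=O(N^{m-1}q)$. Now divide by $N^m$.

(iii) By (i) and (ii), $\mathbb EU_n(\mathbb 1_{D_{\mathbf a}})\lesssim1$ and $\mathbb EU_n(W_{\mathbf a})\asymp1$. Conditioning on $X_{\mathbf i,n}$ gives the first two bounds. For $m=1$ we have $\nu=\mathbb EU_n$, and the other two follow from $p<\zeta$. For $m\ge2$, (ii) and (6.1) give
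$$\nu^m(\mathbb 1_{D_{\mathbf a}}G^p)\lesssim\mathbb EU_n(\mathbb 1_{D_{\mathbf a}}F^\zeta)+\tau^pq/N\lesssim1.$$
The count in (ii) also applies with the whole space in place of $D_a$ and with $h=\phi=1$. It yields $(n^{-1}\sum_iP_i)^mG^p\lesssim1+\tau^pq/n\lesssim1$, which is the last bound. $\square$

**Lemma 6.2.**

(i) *For $\delta\in(0,1]$, $\mathcal K$ has a $\delta$-net in $L^p(\nu^m)$ of at most $(\Gamma/\delta)^C$ points.*

(ii) *Let $Q_b$ be finitely many signed measures whose total variations sum to at most a fixed power of $n$. Then $\{(Q_bH)_b:H\in\mathcal K\}$ has a $1/n$-net in $\ell^1$ of at most $n^C$ points. The same holds for subsets of $\mathcal K\cup(\mathcal K-\mathcal K)$.*

*Proof.* Restricting measures to $\{F\le\tau\}$ and discretizing $c$ shows that $\mathcal G$ is of VC type with envelope $CG$. Next,
$$|W_{\mathbf a}g-W_{\mathbf a'}g'|\lesssim|g-g'|+G\sum_k|w_{a_k}-w_{a_k'}|(z_k).$$
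Covering the weights under the marginals of $G^2dQ$ shows that $\mathcal K$ is also of VC type with envelope $CG$.

For (i), let $B$ be the union of the boxes if $\mathcal A$ is finite, and the whole space otherwise. Use $|H-H'|^p\lesssim|H-H'|^2G^{p-2}\mathbb 1_B$ and take $dQ=G^{p-2}\mathbb 1_B\,d\nu^m$. By Lemma 6.1(iii), $QG^2\lesssim\Gamma^m$.

For (ii), take $Q=\sum_b|Q_b|$. Then $\sum_b|Q_b(H-H')|\le(Q1)^{1/2}\|H-H'\|_{L^2(Q)}$ and $G\le n$, so a net of polynomially small radius suffices. For differences, use pairs of net points. $\square$

**Lemma 6.3.** *Let the $J_b$ be any disjoint sets of indices whose union meets each window in at most $\vartheta nh$ points. If $H$ vanishes outside the union of two boxes, then*
$$s(H)\lesssim\vartheta^{1/2-1/p}\|H\|_{L^p(\nu^m)}.$$

*Proof.* By Hölder's inequality and Lemma 6.1(i), $H^{(1)}$ is a sum of $2m$ functions $f$, each vanishing outside some $D_a$ and satisfying $\|f\|_{L^p(\nu)}\lesssim\|H\|_{L^p(\nu^m)}$. By the triangle inequality it suffices to treat one such $f$. Put $c_i=\|f(Z_i)\|_p$.

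For $i\ne j$, Hölder's inequality, Assumption 1 iii) and Lemma 6.1(i) bound $|\operatorname{Cov}(f(Z_i),f(Z_j))|$ by $Cc_ic_j\phi^{2(1-2/p)}$. Lemma A.2 bounds it by $Cc_ic_j\beta(|i-j|)^{1-2/p}$. The geometric mean of these bounds gives
$$|\operatorname{Cov}(f(Z_i),f(Z_j))|\lesssim c_ic_j\,\phi^{1-2/p}(1+|i-j|)^{-\gamma(1/2-1/p)}.$$
This also holds for $i=j$, by Hölder's inequality. The last factor is summable by (6.1). Since $c_i=0$ outside the window and $\sum_ic_i^p=N\nu|f|^p$,
$$\sum_b\operatorname{Var}\sum_{i\in J_b}f(Z_i)\lesssim\phi^{1-2/p}\sum_{i\in\bigcup_bJ_b}c_i^2\le(\vartheta N)^{1-2/p}\big(N\nu|f|^p\big)^{2/p}.$$
Divide by $N$. $\square$

**Lemma 6.4.** *Let $(g_b(t))_{t\in E}$ be finitely many independent centered processes with $|g_b|\le\lambda$ and $\sum_b\mathbb Eg_b(t)^2\le v$. Suppose that for any two realizations $g,g'$, the set $\{(g_b(t),g_b'(t))_b:t\in E\}$ has a $\lambda$-net in $\ell^1$ of at most $M$ points, where $M\ge2$. Then, for $k\ge1$,*
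$$\Big\|\sup_t\Big|\sum_bg_b(t)\Big|\Big\|_k\le C_k\big(\sqrt{v\log M}+\lambda\log M\big).$$

*Proof.* Let $0<z\le1/(4\lambda)$ and $y_b=zg_b+4z^2g_b^2$. Then $y_b^2\le4z^2g_b^2$, so
$$y_b-y_b^2\ge zg_b,\qquad\sum_b\mathbb E(y_b+y_b^2)\le8z^2v.$$
Take an independent copy $y'$ and independent uniform signs $\epsilon_b$. Jensen's inequality, followed by exchanging $y_b$ with $y_b'$ when $\epsilon_b=-1$, gives
$$\mathbb E\sup_te^{z\sum_bg_b-8z^2v}\le\mathbb E\sup_t\exp\sum_b\big\{\epsilon_b(y_b-y_b')-y_b^2-y_b'^2\big\}.$$
Condition on $g$ and $g'$. Passing to the net changes the exponent by $O(1)$. At each net point the expectation over the signs is at most one, because $\cosh(y-y')\le e^{y^2+y'^2}$. So the right side is at most $CM$.

The same holds for $-g$. Hence, for $x>0$,
$$\mathbb P\Big(\sup_t\Big|\sum_bg_b(t)\Big|>8zv+\frac{\log(CM)+x}z\Big)\le e^{-x}.$$
Choose $1/z=4\lambda+\sqrt{v/\log M}$ and integrate. $\square$

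## Appendix

**Lemma A.1** ([6]). *Take $M$ intervals of indices at mutual distances at least $k$. The joint law of the corresponding blocks and the product of their laws differ by at most $(M-1)\beta(k)$ on every event.*

**Lemma A.2** ([5]). *For $p>2$ and $i\ne j$,*
$$|\operatorname{Cov}(f(Z_i),g(Z_j))|\le C\,\|f(Z_i)\|_p\,\|g(Z_j)\|_p\,\beta(|i-j|)^{1-2/p}.$$

**Lemma A.3** ([2]). *For independent uniform signs $\epsilon_b$, real coefficients $c_{\mathbf b}$ and real $k\ge2$,*
$$\Big\|\sum_{b_1,\dots,b_j\text{ distinct}}c_{\mathbf b}\,\epsilon_{b_1}\cdots\epsilon_{b_j}\Big\|_k\le k^{j/2}\Big(j!\sum_{\mathbf b}c_{\mathbf b}^2\Big)^{1/2}.$$

**Lemma A.4** ([22, Sections 1.5 and 1.12]). *Suppose that bounded processes on a totally bounded semimetric space $(\mathcal T,\varrho)$ have convergent finite-dimensional laws and are asymptotically uniformly $\varrho$-equicontinuous in probability. Then they converge in law in $\ell^\infty(\mathcal T)$ to a tight limit with uniformly $\varrho$-continuous paths. Moreover, convergence in law to any tight limit is equivalent to convergence in the bounded Lipschitz distance.*
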